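# Stability and Instability of the Stationary Distribution in Hopenhayn's Entry-Exit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a competitive industry approaches the stationary firm distribution of Hopenhayn's entry-exit model. Our setting has bounded productivity, endogenous exit, one endogenous price and no aggregate shocks, with regularity conditions on shocks, profits and demand. Let $\beta$ be the discount factor and $Y$ the generating function of a cohort's stationary output by age. We prove that the stationary equilibrium is locally geometrically stable under perfect foresight *if and only if* $Y$ has no zero in the annulus $\beta\le|\zeta|\le1$. If $Y$ has a zero in the interior of the annulus and a nondegeneracy condition holds, then from a topologically generic initial condition the firm distribution has no limit. For every $\beta$ this occurs in some economy with Cobb–Douglas production and reflected Gaussian AR(1) productivity. We also prove global convergence for $\beta$ near one, provided that $Y$ stays away from zero on the unit circle and the stationary price and exit threshold do not degenerate.

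*Keywords:* Firm dynamics, stationary equilibrium, stability, turnpike

*JEL Classifications:* C62, D25, L11

## 1 Introduction

Quantitative work on firm turnover relies heavily on the stationary equilibrium of Hopenhayn (1992) and its descendants (e.g., Hopenhayn and Rogerson, 1993; Melitz, 2003). The stationary distribution is matched to cross sections of firms, and policies are evaluated by comparing one stationary distribution with another. Both practices presume that an industry which starts elsewhere will move toward this distribution.

Kamihigashi and Stachurski (2013, 2015) showed how to sample from it exactly. They represent it as the invariant law of an ergodic Markov chain in which each exiting firm is replaced by one entrant. This chain is a computational device. Away from the stationary equilibrium, entrants do not replace exiting firms one for one. Entry responds to expected prices, as does the exit threshold, and those prices depend on past and future entry. Ergodicity of the chain therefore leaves open whether the sampled distribution describes the long run of the model.

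We study this question for the model with a single endogenous price, under the regularity conditions of section 2. Let $y_a$ be the output at age $a$ of a unit cohort of entrants in the stationary equilibrium, let $Y(\zeta)=\sum_a y_a\zeta^a$, and let $\beta$ be the discount factor. There are three main results.

1. The stationary equilibrium is locally geometrically stable if and only if $Y$ has no zero with $\beta\le|\zeta|\le1$. Stability is thus decided by the discount factor and the market shares of firms by age. Neither the demand curve nor the sensitivity of exit to prices enters the criterion.
2. If $Y$ has a zero with $\beta<|\zeta|<1$, the stationary equilibrium is unstable. Under an additional nondegeneracy condition, the firm distribution fails to converge from a dense $G_\delta$ set of initial conditions. For every $\beta$ we give such an economy, with the functional forms for technology and incumbent productivity used by Kamihigashi and Stachurski (2013).
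3. If $|Y|$ is bounded away from zero on the unit circle, the exit threshold away from zero, and the price away from zero and infinity, then for $\beta$ close to one the industry converges from every initial density.

Stability theorems for distributions of firms typically concern a fixed Markov kernel. Examples include Hopenhayn and Prescott (1992) and Kamihigashi, Ma and Stachurski (2026). Shanker and Stachurski (2026) characterize existence of stationary equilibria with unbounded productivity, and obtain geometric ergodicity of the replacement chain at a given price.

Closer to our question are Kaas (2020) and Hopenhayn, Neira and Singhania (2022). They study equilibrium paths along which free entry pins down prices independently of the distribution, so that entry solves a linear recursion. Such paths require the recursion to keep entry nonnegative. We allow entry to stop, and prices and thresholds to move. To our knowledge, neither a necessary and sufficient condition for stability nor a generic nonconvergence theorem was previously available for Hopenhayn's model.

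The economic mechanism has precedents in capital theory. Benhabib and Rustichini (1991) and Mitra, Ray and Roy (1991) show that the age profile of output can produce lasting fluctuations, and the pairing of characteristic roots behind our annulus goes back to Levhari and Liviatan (1972). Onatski (2006) and Auclert, Rognlie and Straub (2023) use winding numbers to study existence and determinacy in linear models. Here the model is nonlinear, the state is a distribution, and every cohort's age profile solves a stopping problem that depends on all future prices.

Our proofs borrow two tools. The first is a monotonicity inequality of the kind used by Cass and Shell (1976) and Lasry and Lions (2007). The second is the value-loss method of turnpike theory (Scheinkman, 1976; McKenzie, 1986).

Section 2 gives an illustration and sets out the model. Section 3 states the results, and section 4 concludes. Proofs are in section 5.

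## 2 Preliminaries

### 2.1 An Illustration

A simple case shows where the annulus comes from. Suppose that each firm produces one unit at age zero and $y$ units at age one, and then leaves. Let demand be linear with slope $-1$, and let $\rho_t$ and $m_t$ be the deviations of price and entry from their stationary values. While entry is positive, free entry and market clearing require
$$\rho_t+\beta y\rho_{t+1}=0,\qquad m_t+ym_{t-1}=-\rho_t .$$

If $y<1$, the price can stay constant while the echo of an unusually large cohort dies out. If $y>1/\beta$, the echo would explode at a constant price. However, the first equation now has decaying solutions, and one of them offsets the echo. If $1<y<1/\beta$, the echo explodes and the first equation has no nonzero bounded solution. This is exactly the case in which the zero of $1+y\zeta$ has modulus between $\beta$ and one.

### 2.2 The Model

Productivity takes values in $S:=[0,1]$. We write $\langle\mu,f\rangle:=\int f\,d\mu$, and use $\|\cdot\|$ for the total variation, supremum and operator norms. Let $\mathscr D$ be the set of finite nonnegative measures on $S$ that have a density. It is a complete metric space under $\|\cdot\|$. The words increasing and decreasing are used in the weak sense.

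Incumbent productivity follows a stochastic kernel $P$ with conditional distribution function $F$. An entrant pays $c_e>0$ and draws its productivity from $\nu$. At price $p$, a firm earns $\pi(\phi,p)$ and supplies $q(\phi,p)$, and market demand is $D(p)$. We abbreviate $\pi(\cdot,p)$ to $\pi(p)$, and likewise for $q$. The discount factor is $\beta\in(0,1)$. The following assumptions hold throughout.

**Assumption 2.1.** $F(\phi'\,|\,\phi)$ is continuous and decreasing in $\phi$. For each $\epsilon>0$, the $n$-step distribution satisfies $F^n(\epsilon\,|\,1)>0$ for some $n$. The measures $\nu$ and $P(\phi,\cdot)$ have densities bounded by a common constant.

**Assumption 2.2.** The function $\pi$ is continuous on $S\times[0,\infty)$, increasing in $\phi$ and convex in $p$, with $\pi(\phi,0)\le0$. Supply $q=\partial\pi/\partial p$ is continuous and nonnegative, and $\langle\nu,q(p)\rangle>0$ for $p>0$. For $p$ in any compact subset of $(0,\infty)$, $q$ is Lipschitz in $p$ uniformly in $\phi$, and the difference quotients of $\phi\mapsto P\pi(p)(\phi)$ have a positive lower bound.

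**Assumption 2.3.** $D$ is positive and continuously differentiable on $(0,\infty)$, with $D'<0$ and $D(0+)=\infty$.

Let $\lambda_t$ be the measure of incumbents at date $t$ before entry, and $\mu_t$ the measure of all producers. An *equilibrium* from $\lambda_0\in\mathscr D$ consists of a bounded sequence of positive prices $p_t$, entry masses $M_t\ge0$ and uniformly bounded value functions $v_t$ such that, for all $t\ge0$,
$$v_t=\pi(p_t)+\beta\max\{0,Pv_{t+1}\},\tag{1}$$
$$\langle\nu,v_t\rangle\le c_e,\quad\text{with equality if }M_t>0,\tag{2}$$
$$\mu_t=\lambda_t+M_t\nu,\qquad\lambda_{t+1}=\mu_tK_t,\tag{3}$$
$$\langle\mu_t,q(p_t)\rangle=D(p_t).\tag{4}$$
Here $K_t(\phi,\cdot):=\chi_t(\phi)P(\phi,\cdot)$, and $\chi_t:=\mathbb 1\{Pv_{t+1}\ge0\}$ indicates the firms that stay.

By the contraction mapping theorem, prices determine the functions $v_t$, which are continuous and increasing. Assumption 2.2 then makes $Pv_{t+1}$ strictly increasing, so exit follows a threshold rule.

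**Lemma 2.1.** *Each $\lambda_0\in\mathscr D$ has exactly one equilibrium. For each $t$, the triple $(p_t,M_t,\lambda_t)$ is continuous in $\lambda_0$.*

Existence and uniqueness results of this kind go back to Hopenhayn (1992). Section 5 contains a short proof under our assumptions. Note that the continuation of an equilibrium from date $t$ is the equilibrium from $\lambda_t$.

### 2.3 Stationary Equilibrium

We take as given a time-invariant equilibrium whose exit threshold $x^*$ lies in $(0,1)$. Its components carry stars, except that we write $K:=\chi^*P$. By assumption 2.1, $\|K^{n+1}\|\le1-F^n(x^*/2\,|\,1)<1$ for some $n$. Hence, for some $C<\infty$ and $\kappa\in(0,1)$,
$$\|K^a\|\le C\kappa^a,\qquad\mu^*=M^*\sum_{a\ge0}\nu K^a,\qquad M^*>0.\tag{5}$$
After normalization, $\mu^*$ is the distribution sampled by Kamihigashi and Stachurski (2013). With $q^*:=q(p^*)$, define
$$y_a:=\langle\nu K^a,q^*\rangle,\qquad Y(\zeta):=\sum_{a\ge0}y_a\zeta^a .$$
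The function $Y$ is analytic on $|\zeta|<1/\kappa$, and $y_a/Y(1)$ is the market share of firms of age $a$.

We measure distance from the stationary equilibrium by
$$d_t:=\|\lambda_t-\lambda^*\|,\qquad\Delta_t:=d_t+|M_t-M^*|.$$
Both $\|\mu_t-\mu^*\|$ and $|p_t-p^*|$ are at most a constant times $\Delta_t$ (see lemma 5.2).

The stationary equilibrium is called *stable* if $\sup_t\Delta_t\to0$ as $d_0\to0$. It is *locally geometrically stable* if there are $C<\infty$ and $\theta\in(0,1)$ such that $\Delta_t\le C\theta^td_0$ for all $t$ whenever $d_0$ is small enough.

## 3 Stability and Instability

Our first result characterizes local behavior.

**Theorem 3.1.** *The stationary equilibrium is locally geometrically stable if and only if*
$$Y(\zeta)\ne0\quad\text{whenever}\quad\beta\le|\zeta|\le1.\tag{6}$$
*If $Y$ has a zero with $\beta<|\zeta|<1$, then the stationary equilibrium is not stable.*

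Condition (6) holds for every $\beta$ if market shares fall with age, in the sense that $y_0>y_1\ge y_2\ge\cdots$. Indeed, by the Eneström–Kakeya argument, $(1-\zeta)Y(\zeta)=y_0-\sum_{a\ge1}(y_{a-1}-y_a)\zeta^a$ then vanishes in the closed unit disk only at $\zeta=1$, and $Y(1)>0$. Condition (6) also allows zeros of modulus less than $\beta$. As in section 2.1, convergence then relies on moving prices.

Instability by itself does not prevent an industry from leaving a neighborhood of $\mu^*$ and later returning for good. Under the next assumption such returns are exceptional.

**Assumption 3.1.** (a) $P(1,\cdot)$ stochastically dominates $\nu$. (b) If $c\in\mathbb R$, $p>0$, $f$ is bounded and measurable, and $c\,q(p)+Pf$ vanishes almost everywhere on a nondegenerate interval, then $c=0$ and $f=0$ almost everywhere.

Part (a) says that entrants have no better prospects than the best incumbent. Part (b) is a completeness condition, which holds for Cobb–Douglas firms with reflected Gaussian AR(1) productivity as specified below.

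**Theorem 3.2.** *Let assumption 3.1 hold, and let $Y$ have a zero with $\beta<|\zeta|<1$. Then for all $\lambda_0$ in a dense $G_\delta$ subset of $\mathscr D$, the equilibrium sequence $\{\mu_t\}$ does not converge weakly to any measure.*

The third result is global and goes in the other direction. It does not use assumption 3.1.

**Theorem 3.3.** *Fix $P,\nu,\pi,D$ and $\eta\in(0,1)$. There is a $\beta_\eta<1$ with the following property. For any $\beta\in[\beta_\eta,1)$ and $c_e>0$, a stationary equilibrium satisfying*
$$\eta\le p^*\le1/\eta,\qquad \eta\le x^*<1,\qquad\min_{|\zeta|=1}|Y(\zeta)|\ge\eta$$
*is locally geometrically stable, and $\Delta_t\to0$ at a geometric rate from every $\lambda_0\in\mathscr D$.*

For example, fix $c_e$ as well, and suppose that $(p^*,x^*)$ converges to a point of $(0,\infty)\times(0,1)$ as $\beta\uparrow1$. Then convergence is global for all $\beta$ near one, provided that the limiting function $Y$ has no zero on the unit circle.

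The cutoff $\beta_\eta$ depends on the primitives, and no discount factor guarantees stability for all of them. To show this, let output be $\phi\ell^\alpha$, where $\ell$ is labor, let the wage be one, and let $c_f$ be a fixed cost. Then
$$\pi(\phi,p)=c_0(p\phi)^k-c_f,\qquad k:=1/(1-\alpha),\tag{7}$$
where $c_0>0$ depends only on $\alpha$.

**Proposition 3.1.** *Let profits be given by (7), and let productivity follow $\Phi_{t+1}=0.36+0.4\Phi_t+\sigma\epsilon_{t+1}$, with standard normal shocks and reflection at $0$ and $1$. For every $\beta\in(0,1)$ and every $D$, there are $\alpha\in(0,1)$, positive $\sigma,c_f,c_e$ and a full-support $\nu$ for which all hypotheses of theorem 3.2 hold.*

The algorithm of Kamihigashi and Stachurski (2013) applies to these economies. It returns exact draws from a stationary distribution to which the industry generically does not converge.

The proof of proposition 3.1 takes $\sigma$ small, so that exit is rare. The next example shows that instability can also occur with ordinary turnover. Established firms exit at rate $0.1$ per period. Assumption 3.1(b) fails here, so we claim instability only.

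**Proposition 3.2.** *Let profits be given by (7), let $\nu=\mathrm{Beta}(2,2)$, and let*
$$P(\phi,\cdot)=(1-\phi)\,\mathrm{Uniform}[0,0.1]+\phi\,\mathrm{Uniform}[0.8,1].$$
*For every $\beta\in(0,1)$ and every $D$, there are $\alpha\in(2/3,3/4)$ and $c_f,c_e>0$ for which a stationary equilibrium with $x^*=0.1$ exists and is not stable.*

## 4 Conclusion

Under assumptions 2.1–2.3, local geometric stability of the stationary distribution can be checked from the discount factor and market shares by age. The check requires no computation of transition paths. The condition can fail for standard functional forms, even though the replacement chain is ergodic.

We have not determined whether (6) implies global convergence at every discount factor, nor described the limit sets of nonconvergent paths. Aggregate shocks and a second endogenous price also lie outside our results.

## 5 Proofs

Below, $C$ and $c$ denote positive constants that do not depend on $t$ and may change from line to line. We write $q_t:=q(p_t)$ and $K_{t,s}:=K_t\cdots K_{s-1}$, with $K_{t,t}$ the identity.

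### 5.1 Comparing Equilibria

The function $p\mapsto\langle\nu,\pi(p)\rangle$ is convex and strictly increasing, so we can choose $\bar p$ with $\langle\nu,\pi(\bar p)\rangle>c_e$. Since $v_t\ge\pi(p_t)$, condition (2) forces $p_t<\bar p$. Let $\bar q$ be the maximum of $q$ on $S\times[0,\bar p]$.

**Lemma 5.1.** *There is an $\bar M<\infty$ with the following property. If (1) and (3) hold, and $0<p_s\le\bar p$ and $\langle\mu_s,q_s\rangle\le D(p_s)$ for all $s$, then $M_t\le\bar M$ whenever $\langle\nu,v_t\rangle\ge c_e$. In particular, every equilibrium has $M_t\le \bar M$ and $\|\mu_t\|\le\|\lambda_0\|+(1+t)\bar M$.*

*Proof.* Let $M_t>0$ and $p^\circ:=(1-\beta)c_e/(2\bar q)$. We have $\pi(p)\le p\,q(p)$ and $M_t\nu K_{t,s}\le\mu_s$. Treating the cases $p_s\le p^\circ$ and $p_s>p^\circ$ separately gives
$$c_e\le\sum_{s\ge t}\beta^{s-t}\langle\nu K_{t,s},\pi(p_s)\rangle\le\frac{p^\circ\bar q+\bar pD(p^\circ)/M_t}{1-\beta}.$$
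Hence $M_t\le\bar M:=2\bar pD(p^\circ)/((1-\beta)c_e)$. $\square$

Now consider a reference equilibrium and a second equilibrium, marked by primes. Set
$$\rho_t:=p_t'-p_t,\qquad u_t:=v_t'-v_t,\qquad b_t:=u_t-\rho_tq_t-\beta K_tu_{t+1},$$
$$h_t:=\langle\mu_t'-\mu_t,q_t\rangle,\qquad z_t:=\langle\mu_t',|\chi_t'-\chi_t|\rangle.$$
Convexity of $\pi$ and the inequality $\max\{0,Pv'_{t+1}\}\ge\chi_tPv'_{t+1}$ show that $b_t\ge0$. Iterating, and then exchanging the two equilibria, gives
$$\sum_{a\ge0}\beta^a\rho_{t+a}K_{t,t+a}q_{t+a}\ \le\ u_t\ \le\ \sum_{a\ge0}\beta^a\rho_{t+a}K'_{t,t+a}q'_{t+a}.\tag{8}$$
Call the reference equilibrium *regular* if $\lambda_0$ has a bounded density and $\inf_tp_t>0$. The stationary equilibrium is regular.

**Lemma 5.2.** *Any two equilibria satisfy*
$$E:=\sum_{t\ge0}\beta^t\Big\{\rho_t\big(D(p_t)-D(p_t')\big)+\langle\mu_t,b_t\rangle+M_t|\langle\nu,u_t\rangle|\Big\}\le\langle\lambda_0-\lambda_0',u_0\rangle.\tag{9}$$
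*If the reference equilibrium is regular and $\|\lambda_0'-\lambda_0\|\le1$, then, with constants independent of $\lambda'_0$,*
$$c\sum_t\beta^t\rho_t^2\le E\le C\|\lambda_0'-\lambda_0\|^2,\tag{10}$$
$$|h_t|+z_t\le C(1+t)\sum_{a\ge0}\beta^a|\rho_{t+a}|+\mathbb 1\{t=0\}\big\langle|\lambda_0'-\lambda_0|,|\chi_0'-\chi_0|\big\rangle.\tag{11}$$
*For a regular reference equilibrium and any $\lambda_0'$, we also have $|\rho_t|\le C|h_t|$.*

*Proof.* By (2), $\langle\nu,u_t\rangle\le0$ when $M_t>0$. Integrating the definition of $b_t$ against $\mu_t$ therefore yields
$$\langle\lambda_t,u_t\rangle=\rho_tD(p_t)+\langle\mu_t,b_t\rangle+M_t|\langle\nu,u_t\rangle|+\beta\langle\lambda_{t+1},u_{t+1}\rangle.$$
Multiply by $\beta^t$ and sum, which lemma 5.1 permits. With the equilibria exchanged, the same calculation gives $-\langle\lambda_0',u_0\rangle\ge-\sum_t\beta^t\rho_tD(p'_t)$. Adding the two proves (9).

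Now let $\underline p:=\inf_tp_t>0$. Since $|D'|$ is bounded below on $[\underline p/2,\bar p]$ and $D$ is decreasing, $|D(p_t)-D(p_t')|\ge c|\rho_t|$. This is the first half of (10). By (8) and the Cauchy–Schwarz inequality, $\|u_0\|\le C\sqrt E$, so (9) gives the second half.

Market clearing implies
$$h_t=\big[D(p_t')-D(p_t)\big]+\langle\mu_t',q_t-q_t'\rangle.$$
The two terms have the same sign, so $|h_t|\ge c|\rho_t|$. We also have $|h_t|\le C(1+t)|\rho_t|$. For $p_t'\ge\underline p/2$ this follows from the Lipschitz properties of $D$ and $q$. Otherwise $|\rho_t|\ge\underline p/2$, and it follows from lemma 5.1.

Finally, $\chi_t'$ and $\chi_t$ differ only where $|Pv_{t+1}|\le\|u_{t+1}\|$. By assumption 2.2, this set has length at most $C\|u_{t+1}\|$. For $t\ge1$ the density of $\mu_t'$ is at most $C(1+t)$, while $\mu_0'\le\lambda_0+\bar M\nu+|\lambda_0'-\lambda_0|$. Together with (8), these facts give (11). $\square$

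*Proof of lemma 2.1.* Choose $\underline p_t\in(0,\bar p)$ with $D(\underline p_t)>\bar q\,[\|\lambda_0\|+(1+t)(\bar M+1)]$. For $(p_t,M_t)_{t\ge0}$ in $\prod_t([\underline p_t,\bar p]\times[0,\bar M+1])$, define $v_t$ and $\mu_t$ by (1) and (3). Both are norm continuous for the product topology, because at most one productivity level is indifferent about exit. Consider the map
$$p_t\mapsto p_t+D(p_t)-\langle\mu_t,q_t\rangle,\qquad M_t\mapsto M_t+\langle\nu,v_t\rangle-c_e,$$
followed by projection onto the respective intervals. It has a fixed point by the Schauder–Tychonoff theorem.

At the fixed point $p_t>\underline p_t$, so supply never exceeds demand. Also, $M_t>0$ implies $\langle\nu,v_t\rangle\ge c_e$. Lemma 5.1 gives $M_t<\bar M+1$, and (2) follows. Hence $p_t<\bar p$, and (4) follows.

By (9), equilibria from the same $\lambda_0$ have the same prices, and $p_t'\to p_t$ as $\lambda_0'\to\lambda_0$. Prices determine $v_t$ and $\chi_t$. They then determine $M_t$ and $\lambda_{t+1}$ recursively and continuously, through (3) and the identity $M_t\langle\nu,q_t\rangle=D(p_t)-\langle\lambda_t,q_t\rangle$. $\square$

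### 5.2 Sufficiency in Theorem 3.1

In this subsection the reference equilibrium is the stationary one, and we drop the primes from the other. Thus $\rho_t=p_t-p^*$, $h_t=\langle\mu_t-\mu^*,q^*\rangle$ and $z_t=\langle\mu_t,|\chi_t-\chi^*|\rangle$.

**Lemma 5.3.** *Let $0<r\le1$, and suppose that $Y$ has no zero in $r\le|\zeta|\le1$. There are $C$ and $\theta\in(0,1)$ such that every equilibrium satisfies*
$$\Delta_t\le C\theta^td_0+C\sum_{s\ge0}\gamma_{t-s}(|h_s|+z_s),$$
*where $\gamma_j:=\theta^j$ and $\gamma_{-j}:=(\theta r)^j$ for $j\ge0$.*

*Proof.* Put $m_t:=M_t-M^*$, $e_0:=\lambda_0-\lambda^*$ and $e_{t+1}:=\mu_t(K_t-K)$, so that $\|e_{t+1}\|\le z_t$. From (3),
$$\mu_t-\mu^*=\sum_{s=0}^t(m_s\nu+e_s)K^{t-s}.\tag{12}$$
Extend all sequences by zero to negative indices. Integrating $q^*$ in (12) gives the convolution equation $y*m=f$, where $f_t:=h_t-\sum_{s\le t}\langle e_s,K^{t-s}q^*\rangle$.

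The function $1/Y$ is analytic on a slightly larger annulus. Its Laurent coefficients therefore satisfy $|\psi_j|\le C\gamma_j$ for some $\theta\in(\kappa,1)$. Since $m$ is bounded and $\psi,y$ are summable, $m=\psi*f$.

Because $\gamma_{j-i}\le\theta^{-i}\gamma_j$ for $i\ge0$, convolution with $(\kappa^i)_{i\ge0}$ preserves a bound of the form $C\gamma_j$. This gives the stated bound for $|m_t|$, and then for $\|\mu_t-\mu^*\|$ by (12). Finally, $\Delta_t\le\|\mu_t-\mu^*\|+2|m_t|$. $\square$

Let $\tau$ be the shift $(\tau g)_t:=g_{t+1}$ on sequences indexed by $t\ge0$, so that $(Y(\tau)g)_t=\sum_ay_ag_{t+a}$.

*Proof of sufficiency.* Assume (6), let $d_0\le1$, and put $g_t:=\beta^t\rho_t$. Since $u_t=\sum_a\beta^aK^a(\rho_{t+a}q^*+b_{t+a})$,
$$(Y(\tau)g)_t=\beta^t\langle\nu,u_t\rangle-\sum_{a\ge0}\beta^{t+a}\langle\nu K^a,b_{t+a}\rangle.$$
Summing absolute values and using (5) and (10), we obtain
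$$\|Y(\tau)g\|_{\ell^1}\le E/M^*\le Cd_0^2.$$
Thus the linearized entry condition holds up to a second-order error, even if entry stops at some dates.

Write $Y=BY_0$, where $B$ is a monic polynomial of degree $n\ge0$ with all roots in $|\zeta|<\beta$, and $Y_0$ has no zero in the closed unit disk. The Taylor coefficients of $1/Y_0$ are absolutely summable, so $\|B(\tau)g\|_{\ell^1}\le Cd_0^2$. By (10), $g_0,\dots,g_{n-1}$ are $O(d_0)$.

Split $g$ into the solution of the homogeneous recurrence with these initial values and a remainder. The first part is at most $Cd_0(\beta\theta)^t$ in absolute value, for some $\theta<1$. The remainder has zero initial values and $\ell^1$ norm at most $Cd_0^2$. Hence
$$\sum_a\beta^a|\rho_{t+a}|\le C(d_0\theta^t+d_0^2\beta^{-t}).$$

Insert this into (11) and apply lemma 5.3 with $r=\beta$. The series $\sum_s\gamma_{t-s}(1+s)\beta^{-s}$ converges. So there are $\theta_1<1$ and finite constants $C_t$, independent of $\lambda_0$, such that
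$$\Delta_t\le C\theta_1^td_0+C_td_0^2.$$
Choose $N\ge1$ with $C\theta_1^N\le1/4$. For small $d_0$ we get $d_N\le d_0/2$ and $\max_{t\le N}\Delta_t\le Cd_0$. Restarting at dates $N,2N,\dots$ proves local geometric stability. $\square$

### 5.3 Instability and Nonconvergence

For $r>0$, let $G_r$ be the Banach space of real sequences with norm $\sup_{t\ge0}r^{-t}|g_t|$. Let $n(r)$ be the number of zeros of $Y$ in $|\zeta|<r$, counted with multiplicity.

**Lemma 5.4.** *If $r<1/\kappa$ and $Y$ has no zero of modulus $r$, then $g\mapsto(g_0,\dots,g_{n(r)-1},Y(\tau)g)$ is an isomorphism from $G_r$ onto $\mathbb R^{n(r)}\times G_r$. This remains true, with uniformly bounded inverses, if $Y(\tau)$ is replaced by any sufficiently close operator.*

*Proof.* Factor $Y=BY_0$, where the monic polynomial $B$ carries the zeros in $|\zeta|<r$. The shift has norm $r$ on $G_r$, so $Y_0(\tau)$ has the bounded inverse $(1/Y_0)(\tau)$. For $f\in G_r$, the recurrence $B(\tau)g=f$ has one solution for each choice of initial values. This solution lies in $G_r$ because all roots of $B$ have modulus less than $r$. The last claim follows from a Neumann series. $\square$

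The next lemma is the main step. It shows that if all nearby equilibria stay close to a given one, then some nonzero price perturbation has no first-order effect on initial firm values. Fix a regular reference equilibrium and a date $T$, and define
$$w_t[g]:=\sum_{a\ge0}g_{t+a}K_{t,t+a}q_{t+a},\qquad N_r:=\{g\in G_r:\langle\nu,w_t[g]\rangle=0\text{ for all }t\ge T\}.$$
Let $\Xi$ be a linear space of signed measures with bounded densities such that, for each $\xi\in\Xi$, we have $\lambda_0+\epsilon\xi\in\mathscr D$ for small $\epsilon>0$.

**Lemma 5.5.** *Let $0<r_1<r_2$ satisfy*
$$r_1r_2<\beta,\qquad\sum_ar_2^a\sup_t\|K_{t,t+a}\|<\infty,\qquad\dim N_{r_1}<\dim N_{r_2}<\infty.\tag{13}$$
*Suppose that for each $\xi\in\Xi$ there is a $C$ such that, for all small $\epsilon>0$, the equilibrium from $\lambda_0'=\lambda_0+\epsilon\xi$ satisfies*
$$M_tM_t'>0\ \ (t\ge T),\qquad\beta^t|\rho_t|\le C\epsilon r_1^t\ \ (t\ge0),\qquad\lim_{t\to\infty} r_2^t\|\lambda_t'-\lambda_t\|=0.\tag{14}$$
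*Then there is a nonzero $g\in N_{r_2}$ with $\langle\xi,w_0[g]\rangle=0$ for all $\xi\in\Xi$.*

*Proof.* Suppose that $\xi\in\Xi$ annihilates $w_0[g]$ for every $g\in N_{r_1}$. We show that it does so for every $g\in N_{r_2}$. This suffices. The functionals $\xi\mapsto\langle\xi,w_0[g]\rangle$ with $g\in N_{r_2}$ then lie in the span of those with $g\in N_{r_1}$. By (13), the linear map taking $g\in N_{r_2}$ to its functional has a nontrivial kernel.

First we claim that $\rho_t=o(\epsilon)$ for each $t$. By (14), any sequence $\epsilon\downarrow0$ has a subsequence along which $\beta^t\rho_t/\epsilon\to g_t$ for all $t$, with $g\in G_{r_1}$. Since prices converge, $K'_{t,s}q'_s\to K_{t,s}q_s$ boundedly and almost everywhere. As $r_1<1$, it follows from (8) that $\beta^tu_t/\epsilon\to w_t[g]$ in the same sense. For $t\ge T$ we have $\langle\nu,u_t\rangle=0$, so $g\in N_{r_1}$. Now (9) and (10) give
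$$c\sum_t\beta^t(\rho_t/\epsilon)^2\le-\langle\xi,u_0/\epsilon\rangle\to-\langle\xi,w_0[g]\rangle=0,$$
which proves the claim. By (11) and (14), $(|h_t|+z_t)/\epsilon$ then tends to zero for each $t$ and is at most $C(1+t)(r_1/\beta)^t$.

Next take $g\in N_{r_2}$. Since $\langle\nu,q_t\rangle>0$, we can alter $g_{T-1},\dots,g_0$ in turn so that $\langle\nu,w_t[g]\rangle=0$ for all $t\ge0$. The alteration belongs to $N_{r_1}$, so it leaves $\langle\xi,w_0[g]\rangle$ unchanged.

Write $w_t=w_t[g]$. We have $\|w_t\|\le Cr_2^t$ and $w_t=g_tq_t+K_tw_{t+1}$. Therefore
$$\begin{aligned}\langle\lambda_t'-\lambda_t,w_t\rangle&=\langle\mu_t'-\mu_t,w_t\rangle\\&=g_th_t-\langle\mu_t'(K_t'-K_t),w_{t+1}\rangle+\langle\lambda'_{t+1}-\lambda_{t+1},w_{t+1}\rangle.\end{aligned}$$
Summing over $t$ and using the last part of (14) yields
$$|\langle\xi,w_0\rangle|\le C\sum_tr_2^t\,\frac{|h_t|+z_t}{\epsilon}.$$
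Since $r_1r_2<\beta$, the right side tends to zero by dominated convergence. $\square$

For $\delta>0$, define
$$A_T:=\{\lambda_0\in\mathscr D:|p_t-p^*|\le\delta\text{ and }M_t\ge\delta\text{ for all }t\ge T\}.$$
These sets are closed by lemma 2.1.

**Lemma 5.6.** *Let $Y$ have a zero $\zeta_0$ with $\beta<|\zeta_0|<1$. There are $r_1<r_2<1$ and a positive $\delta<\min\{p^*,M^*\}$ such that the following holds for every $T$. If $\lambda_0$ has a bounded density and is interior to $A_T$ in $\mathscr D$, then its equilibrium is regular and satisfies (13) and (14).*

*Proof.* Choose $r_2\in(|\zeta_0|,1)$ and then $r_1\in(\beta,|\zeta_0|)$ so that $r_1r_2<\beta$ and $Y$ has no zero of modulus $r_1$ or $r_2$. Then $n(r_1)<n(r_2)$. Regularity holds because $\delta<p^*$.

For an equilibrium starting in $A_T$ and $t\ge T$, (8) gives $\|v_t-v^*\|\le C\delta$. Hence $\chi_t=\chi^*$ outside a set of length $C\delta$. The measures $\nu K_{t,s}$ have uniformly bounded densities. Replacing one factor at a time, we find that $y_{t,a}:=\langle\nu K_{t,t+a},q_{t+a}\rangle$ satisfies
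$$|y_{t,a}-y_a|\le C(1+a)\delta\qquad(t\ge T),$$
where $C$ depends on neither $T$ nor the equilibrium.

Consider the operator $g\mapsto(\sum_ay_{T+t,a}g_{t+a})_{t\ge0}$. On both $G_{r_1}$ and $G_{r_2}$ it is within $C\delta$ of $Y(\tau)$. So is any operator whose rows are convex combinations of the corresponding rows of two such operators. Take $\delta$ small enough for lemma 5.4 to apply to all of them. Then $\dim N_{r_i}=T+n(r_i)$, and (13) holds.

For small $\epsilon$, the perturbed initial condition also lies in $A_T$. This gives the first part of (14). The third part follows from lemma 5.1 and $r_2<1$.

For the second part, put $g_t:=\beta^t\rho_t$. This sequence belongs to $G_{r_1}$, because prices are bounded and $r_1>\beta$. For $t\ge T$ we have $\langle\nu,u_t\rangle=0$, so (8) gives
$$\sum_ay_{t,a}g_{t+a}\le0\le\sum_ay'_{t,a}g_{t+a}.$$
For each such $t$, some convex combination of the two rows therefore annihilates $g$. By lemma 5.4, the norm of $g$ in $G_{r_1}$ is at most $C\sum_{t<T+n(r_1)}|g_t|$. This is $O(\epsilon)$ by (10). $\square$

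*Completion of the proof of theorem 3.1.* Take the stationary equilibrium as reference and $T=0$. Let $\Xi$ be the span of $\{\nu K^a:a\ge1\}$, which is admissible because $M^*\nu K^a\le\lambda^*$. We must exclude two cases.

In the first case, $Y$ has a zero in the open annulus and the stationary equilibrium is stable. Then $\lambda^*$ is interior to $A_0$, and lemma 5.6 supplies (13) and (14).

In the second case, $Y$ has a zero in the closed annulus and the stationary equilibrium is locally geometrically stable with rate $\theta$. Choose $r_1\in(\beta\theta,\beta)$ and $1<r_2<\min\{\beta/r_1,1/\kappa\}$, avoiding the moduli of the zeros of $Y$. Lemma 5.4 and (5) give (13). Local geometric stability gives (14), since $r_2\theta<1$.

In either case, lemma 5.5 provides a nonzero $g\in G_{r_2}$ such that
$$\sum_{a\ge0}y_ag_{t+a}=0\quad(t\ge0),\qquad\sum_{t\ge0}y_{t+a}g_t=0\quad(a\ge1).$$
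These equations say that every Laurent coefficient of $Y(\zeta)\sum_{t\ge0}g_t\zeta^{-t}$ vanishes on $r_2<|\zeta|<1/\kappa$. Since $Y$ is not identically zero, $g=0$. This is a contradiction. $\square$

*Proof of theorem 3.2.* Take $\delta$ from lemma 5.6, and suppose that some $A_T$ has an interior point. Then it has one whose density is bounded above and away from zero. Use its equilibrium as reference, and let $\Xi$ consist of all signed measures with bounded densities. Lemmas 5.5 and 5.6 give a nonzero $g$ with $w_0[g]=0$ almost everywhere.

We claim that $Pv_{t+1}(1)>0$ for all $t$. Otherwise almost all firms exit at $t$, and market clearing forces $M_{t+1}>0$. Assumption 3.1(a) then gives $Pv_{t+1}(1)\ge\langle\nu,v_{t+1}\rangle=c_e>0$, a contradiction. By continuity of $Pv_{t+1}$, it follows that $\chi_t=1$ on a nondegenerate interval.

On that interval, $w_t=g_tq_t+Pw_{t+1}$. By assumption 3.1(b), if $w_t=0$ almost everywhere, then $g_t=0$ and $w_{t+1}=0$ almost everywhere. Induction gives $g=0$, which is false. Thus each $A_T$ is closed and nowhere dense. By Baire's theorem, the complement of $\bigcup_TA_T$ is a dense $G_\delta$.

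It remains to show that weak convergence $\mu_t\to\tilde\mu$ implies $\lambda_0\in\bigcup_TA_T$. Under weak convergence the masses are bounded, so prices are bounded away from zero. Every limit point of $\{p_t\}$ solves $\langle\tilde\mu,q(p)\rangle=D(p)$. This equation has at most one solution, so $p_t$ converges to some $\tilde p$.

If $\tilde p>p^*$, then (2) eventually fails. If $\tilde p<p^*$, then eventually $M_t=0$ and $K_t\le K$, so $\|\mu_t\|\to0$, contrary to (4). Hence $\tilde p=p^*$, and $\chi_t\to\chi^*$ almost everywhere.

The densities of $\mu_t$, $t\ge1$, are uniformly bounded. Therefore $M_{t+1}=\mu_{t+1}(S)-\langle\mu_t,\chi_t\rangle$ converges to some $\tilde M$, and $\tilde\mu=\tilde\mu K+\tilde M\nu$. Market clearing gives $\tilde MY(1)=D(p^*)$, so $\tilde M=M^*>\delta$. Thus $\lambda_0\in A_T$ for some $T$. $\square$

### 5.4 Global Convergence

*Proof of theorem 3.3.* We use the notation of section 5.2 and take $\beta\ge1/2$. In this proof, constants depend only on $P,\nu,\pi,D$ and $\eta$.

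Since $x^*\ge\eta$, the constants in (5) are of this kind. So are upper bounds for $M^*=D(p^*)/Y(1)$, $\|\mu^*\|$ and $c_e=\sum_a\beta^a\langle\nu K^a,\pi(p^*)\rangle$, and hence so are $\bar p$ and $\bar q$. Moreover, $Y'$ is uniformly bounded near the unit circle, so $|Y|\ge\eta/2$ on a fixed annulus around it. Thus lemma 5.3 holds with $r=1$ and uniform $C$ and $\theta$. The bound $\bar M$ depends on $\beta$, but we use it only to ensure that sums converge.

Define
$$\Gamma(\mu,p):=\int_{p^*}^pD(s)\,ds-\langle\mu,\pi(p)-\pi(p^*)\rangle,\qquad X_t:=\big\langle\mu_t,|Pv^*|\,|\chi_t-\chi^*|\big\rangle,$$
and let $L_t:=\Gamma(\mu_t,p_t)+\beta X_t$ be the loss at date $t$. The function $\Gamma(\mu_t,\cdot)$ is concave, vanishes at $p^*$, and is maximized at $p_t$ by (4). So $L_t\ge0$. Finally, let $H(d):=d^2/(1+d)$. This function is increasing and convex, and $H(Cd)\le C^2H(d)$ for $C\ge1$.

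*Step 1: distance bounds future losses.* Take a bounded price path with value functions $v_t$. Take any bounded entry plan $\hat M_t\ge0$ and any exit rules $\hat\chi_t$, generating measures $\hat\mu_t$ from $\lambda_0$. Telescoping (1) shows that discounted net profit, $\sum_t\beta^t[\langle\hat\mu_t,\pi(p_t)\rangle-c_e\hat M_t]$, equals
$$\langle\lambda_0,v_0\rangle-\sum_t\beta^t\Big[\hat M_t\big(c_e-\langle\nu,v_t\rangle\big)+\beta\big\langle\hat\mu_t,\max\{0,Pv_{t+1}\}-\hat\chi_tPv_{t+1}\big\rangle\Big].$$
Compare the equilibrium plan with the plan $(M^*,\chi^*)$, for which $\hat\mu_t=\mu^*+(\lambda_0-\lambda^*)K^t$. At equilibrium prices the equilibrium plan earns at least as much. At the constant price $p^*$ it earns exactly $\sum_t\beta^{t+1}X_t$ less. Subtracting these two comparisons gives
$$\sum_t\beta^tL_t\le\sum_t\beta^t\Gamma(\hat\mu_t,p_t).$$

Convexity of $\pi$ gives $\Gamma(\mu^*,p_t)\le\int_{p^*}^{p_t}(D(s)-D(p^*))\,ds\le-c\rho_t^2$. As $|\rho_t|\le\bar p$, it follows that
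$$\Gamma(\hat\mu_t,p_t)\le-c\rho_t^2+C|\rho_t|\kappa^td_0\le C\kappa^tH(d_0).$$
Applying the argument from each date, we conclude that
$$W_t:=\sum_{j\ge0}\beta^jL_{t+j}\le CH(d_t).\tag{15}$$

*Step 2: losses bound distance.* We have $\|\mu_t\|\le C(1+\Delta_t)$. Hence, for $|s|\le\eta/2$,
$$L_t\ge\Gamma(\mu_t,p^*+s)\ge-h_ts-C(1+\Delta_t)s^2.$$
Since $|h_t|\le\bar q\Delta_t$, the maximizing $s$ lies in this range once $C$ is large enough. So $h_t^2\le C(1+\Delta_t)L_t$.

Next, separate the firms with $|Pv^*|\le s$ from the rest. For $t\ge1$ the density of $\mu_t$ is at most $C\|\mu_t\|$, while $\mu_0\le\lambda^*+M_0\nu+|\lambda_0-\lambda^*|$. Thus, for every $s>0$,
$$z_t\le C(1+\Delta_t)s+X_t/s+\mathbb 1\{t=0\}d_0.$$
Minimize over $s$ and put $J_t:=\sqrt{(1+\Delta_t)L_t}$. We obtain $|h_t|+z_t\le CJ_t+\mathbb 1\{t=0\}d_0$. Lemma 5.3 and Jensen's inequality now give
$$H(\Delta_t)\le C\theta^tH(d_0)+C\sum_{s\ge0}\theta^{|t-s|}H(J_s).\tag{16}$$

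For any $\epsilon\in(0,1/2]$, we have $H(J_s)\le\epsilon H(\Delta_s)+L_s/\epsilon$. Indeed, if $\Delta_s\le1$, then $H(J_s)\le J_s^2\le2L_s$. If $\Delta_s>1$, then $H(J_s)\le\sqrt{2\Delta_sL_s}\le\epsilon\Delta_s/2+L_s/\epsilon$, and $\Delta_s/2\le H(\Delta_s)$.

Let $\omega\in[\sqrt\theta,1)$ and $\Lambda:=\sum_t\omega^tL_t$. Multiply (16) by $\omega^t$ and sum, using $\sum_t\omega^t\theta^{|t-s|}\le C\omega^s$. All sums are finite, because $\Delta_t$ and $L_t$ grow at most linearly. For a small fixed $\epsilon$, the terms in $H(\Delta_s)$ can be absorbed on the left, leaving
$$\sum_t\omega^tH(\Delta_t)\le C\big(H(d_0)+\Lambda\big),\tag{17}$$
with $C$ independent of $\omega$.

*Step 3: patience.* By (15) and (17), there is a constant $C_1$ with $\sum_t\omega^tW_t\le C_1(H(d_0)+\Lambda)$. Fix an integer $N\ge4C_1$ and set $\beta_\eta:=2^{-1/N}$. For $\beta\ge\beta_\eta$,
$$\sum_t\omega^tW_t\ge\frac N2\sum_{s\ge N}\omega^sL_s\ge2C_1(\Lambda-2W_0).$$
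Hence $\Lambda\le H(d_0)+4W_0\le CH(d_0)$. Letting $\omega\uparrow1$ in (17) gives $\sum_tH(\Delta_t)\le CH(d_0)$.

The same bound holds from every date. So $R_t:=\sum_{s\ge t}H(\Delta_s)$ satisfies $R_t\le CH(\Delta_t)=C(R_t-R_{t+1})$, where we may take $C>1$. It follows that
$$H(\Delta_t)\le C(1-1/C)^tH(d_0).$$
Both claims follow, since $d^2/2\le H(d)\le d^2$ on $[0,1]$. $\square$

### 5.5 The Examples

In both examples we set $p^*=1$ and prescribe $x^*$. The number $Pv^*(x^*)$ is continuous in $c_f$, positive at $c_f=0$ and negative for $c_f>c_0$. We choose $c_f$ to make it zero, and put $c_e:=\langle\nu,v^*\rangle$ and $M^*:=D(1)/Y(1)$. This defines a stationary equilibrium provided that $c_e>0$. Rescaling $Y$ does not move its zeros, so we compute it with $\phi^k$ in place of $q^*$.

*Proof of proposition 3.1.* Here $Pf(\phi)=U(0.36+0.4\phi)$, where $U$ is the Gaussian convolution of the even, 2-periodic extension of $f$. The transition density is positive and continuous.

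Suppose that $f$ is continuously differentiable, increasing and nonconstant. Then $U'$ solves the heat equation on $[0,1]$ with zero boundary values and initial data $f'$. So $U'>0$ on $(0,1)$. This gives the monotonicity and slope conditions in assumptions 2.1 and 2.2. Their remaining parts are immediate.

For bounded $f$, the function $U$ is bounded and analytic on $\mathbb R$. If $c\phi^k+U(0.36+0.4\phi)$ vanishes on an interval, it vanishes for all $\phi>0$. Boundedness forces $c=0$. Then $U=0$, and taking Fourier coefficients shows that $f=0$ almost everywhere. Thus assumption 3.1(b) holds.

Take $\nu:=P(0.1,\cdot)$ and $x^*:=0.05$. Assumption 3.1(a) holds by monotonicity, and $c_e=Pv^*(0.1)>Pv^*(x^*)=0$.

As $\sigma\downarrow0$, productivity at age $a$ converges in probability to $\phi_a:=0.6-0.2(0.4)^a>x^*$. Hence $Y$ converges locally uniformly in the open unit disk to
$$Y_k(\zeta):=\sum_a\phi_a^k\zeta^a.$$
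For $k=1$ this equals $(0.4-0.04\zeta)/((1-\zeta)(1-0.4\zeta))$, which has no zero in the disk. On the other hand, $\phi_a\phi_0^{a-1}/\phi_1^a\le1.5/1.3^a\le0.95^a$ for $a\ge2$. Therefore
$$\phi_0^{-k}\,Y_k\big((\phi_0/\phi_1)^k\zeta\big)\to1+\zeta\qquad(k\to\infty)$$
uniformly on bounded sets. By Hurwitz's theorem, $Y_k$ has a zero that tends to the origin.

Fix $r\in(\beta,1)$. The number of zeros of $Y_k$ in $|\zeta|<r$ is not constant in $k\ge1$. By the argument principle, $Y_k$ has a zero of modulus $r$ for some $k>1$. For this $k$ and all small $\sigma$, Hurwitz's theorem gives a zero of $Y$ with $\beta<|\zeta|<1$. $\square$

*Proof of proposition 3.2.* Assumptions 2.1 and 2.2 are immediate, since $Pf$ is affine for every $f$. Let $k\in[3,4]$.

The function $v^*$ is a constant plus positive multiples of $\phi^k$ and $\max\{0,\phi-0.1\}$. Under $\nu$, these two functions have means at least $1/7$ and $0.4$. Under $P(0.1,\cdot)$, both means are at most $0.1$. Hence $c_e>Pv^*(0.1)=0$.

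The means of $\phi^k$ on the two intervals are $z_L:=0.1^k/(k+1)$ and $z_H:=5(1-0.8^{k+1})/(k+1)$. Also, $\nu[0.1,1]=0.972$ and $\int_{0.1}^1\phi\,d\nu=0.49815$. Direct calculation gives
$$Y(\zeta)=y_0+y_1\zeta+\frac{y_2\zeta^2}{1-0.9\zeta},\qquad y_0=\frac6{(k+2)(k+3)},$$
$$y_1=0.47385\,z_L+0.49815\,z_H,\qquad y_2=0.49815\,(0.1z_L+0.9z_H).$$
On $[-1,0]$ the derivative of $\zeta^2/(1-0.9\zeta)$ exceeds $-1/0.9$. Since $y_2\le0.9y_1$, the function $Y$ is strictly increasing there.

At $k=3$ we have $Y(-1)>0.006$, and at $k=4$ we have $Y(-1)<-0.03$. Let $k_0$ be the largest $k\in(3,4)$ at which $Y(-1)=0$. At $k_0$ we have $Y(-\beta)>0$. So for $k$ slightly above $k_0$, $Y(-1)<0<Y(-\beta)$. Then $Y$ has a zero in $(-1,-\beta)$, and theorem 3.1 applies. $\square$
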